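\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

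\title{Competing with the Best $r$-Node Quadrature Rule\\ for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\sigma_r$ be the smallest maximum mean discrepancy between a target measure on $\R^d$ and a rule with $r$ arbitrary nodes and real weights. For the Gaussian kernel, we give polynomial-time algorithms that compete with $\sigma_r$ without any eigenvalue or separation assumption. A parameter-free variant of sequential Bayesian quadrature, run on a data set of any size, has error at most $\exp(-n/((d+1)r(r+1)))+(8rd+2\sqrt n+1)\sigma_r$ after $n$ steps, for every $r$. On a ball of fixed radius, $\bigO(r^2d\log(1/\epsilon)+r^2d^2)$ positively weighted data points achieve error $\sigma_r+\epsilon$, and they can be found in one round of distributed computation. After a projection step, error $(1+\eta)\sigma_r+\epsilon$ needs only $\mathrm{poly}(r,1/\eta,\log(1/\epsilon))$ nodes, whatever the dimension. The main tool is an inverse theorem: if the mean of the feature vectors is close to a combination of $r$ of them, then the feature vectors themselves are close to a subspace of dimension $\bigO(r^2d)$. For nodes taken from the data, the exponent of our rate is optimal up to a logarithm when $r=d+1$. Weighted kernel herding and sequential Bayesian quadrature, run on the data, do not satisfy the bound.
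\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in statistics and machine learning replace a probability measure $\pi$ on $\R^d$ by a few weighted points, so that
\begin{equation}\label{eq:rule}
\int f(x)\,d\pi(x)\approx\sum_{i=1}^n w_if(x_i)
\end{equation}
for all smooth $f$. When $f$ ranges over the unit ball of a reproducing kernel Hilbert space, the worst error in~\eqref{eq:rule} is the maximum mean discrepancy (MMD). Independent sampling gives MMD of order $n^{-1/2}$. So do kernel herding~\cite{CWS,BLO}, its optimally weighted version (WKH), and sequential Bayesian quadrature (SBQ)~\cite{HD,SKH}. For the Gaussian kernel on a bounded set, rates of the form $\exp(-cn^{1/d})$ are also available~\cite{KOG,WSH}, but they say little unless $d$ is small. Neither bound reflects how compressible the particular target is.

Khanna, Hodgkinson and Mahoney~\cite{KHM} proposed a different benchmark: the error $\sigma_r$ of the best rule with $r$ nodes for the target at hand. An algorithm should match this error with not many more than $r$ nodes. In particular, it should converge geometrically, down to the level $\sigma_r$, when $\pi$ is nearly $r$-atomic. They proved such a guarantee for WKH and SBQ with $r\kappa\log(1/\epsilon)$ nodes, where $\kappa$ is a condition number of the Gram matrix of the selected nodes together with the optimal ones. They also analyzed a distributed algorithm for $r=1$, and left larger $r$ open.

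For the Gaussian kernel, $\kappa$ is not a constant. On a bounded subset of $\R^d$, the smallest eigenvalue of an $n\times n$ Gram matrix decays faster than every power of $n$, wherever the nodes are. It is also small whenever a selected node is near an optimal one. This leaves the basic question open: \emph{can an efficient algorithm compete with the best $r$-node rule on every target?} One cannot simply look for $r$ tight clusters. The uniform distribution on an interval has no clusters, yet its $\sigma_r$ decays faster than exponentially.

We show that the answer is yes, with polynomially many nodes. The key is that the target is a \emph{positive} measure. A small $\sigma_r$ is a statement about one vector, the mean embedding of $\pi$. We prove that it forces the feature vectors of the individual points of $\pi$ to lie near a low-dimensional subspace, apart from a part of $\pi$ whose embedding is small. A greedy algorithm can exploit such a subspace without any conditioning assumption.

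\subsection{Contributions}
All results concern the Gaussian kernel. The competing rule may have arbitrary nodes and signed weights.
\begin{itemize}
\item A \emph{near-geometric rate} for every target, attained by a greedy algorithm with no parameters (Theorem~\ref{thm:geo}).
\item An \emph{approximation guarantee} with leading constant one and positive weights, for targets of bounded support (Theorem~\ref{thm:approx}), and a version in which the number of nodes does not depend on the dimension (Theorem~\ref{thm:free}).
\item An \emph{inverse theorem} for nearly atomic measures, on which these results rest (Theorem~\ref{thm:inverse}).
\item A one-round \emph{distributed} algorithm that loses only a factor of three, for every $r$ and every partition of the data (Theorem~\ref{thm:dist}).
\item \emph{Lower bounds} for rules whose nodes are data points (Theorem~\ref{thm:lower}). A polynomial overhead is unavoidable for such rules, and the selection criteria of WKH and SBQ have to be changed.
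\end{itemize}

\subsection{Notation}
Sets of points are written in sans serif, such as $\sS$ and $\sT$. The Euclidean norm is $|\cdot|$, a Hilbert space norm is $\|\cdot\|$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. A \emph{rule} is a finitely supported signed measure, and its \emph{nodes} are the points of its support. Constants in $\bigO(\cdot)$ are absolute. Running times count operations in exact real arithmetic, with exponentials, square roots and symmetric eigenvector computations allowed.

\section{Background}\label{sec:background}

\paragraph{Maximum Mean Discrepancy.}
Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a kernel with $k(x,x)=1$, and let $\cH$ be the closed span of the vectors $\phi(x)$. A finite signed measure $\nu$ has the embedding $\mu_\nu=\int\phi\,d\nu$, and $\MMD(\pi,\nu)=\|\mu_\pi-\mu_\nu\|$. Our benchmark is
\[
\sigma_r=\sigma_r(\pi):=\inf\Big\{\MMD\Big(\pi,\sum_{i=1}^rw_i\delta_{t_i}\Big):\ t_i\in\R^d,\ w_i\in\R\Big\}.
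\]

\paragraph{Weighted Kernel Herding and Sequential Bayesian Quadrature.}
For a finite set $\sS$, let $\Pi_\sS$ be the orthogonal projection onto $\spn\phi(\sS)$. The best rule on $\sS$ has weights $\bK^{-1}\bz$, where $\bK$ is the Gram matrix of $\sS$ and $\bz_x=\langle\mu_\pi,\phi(x)\rangle$. Its error is the norm of the residual $u_\sS=(I-\Pi_\sS)\mu_\pi$. We write
\[
u_\sS(x)=\langle u_\sS,\phi(x)\rangle,\qquad s_\sS(x)=\|(I-\Pi_\sS)\phi(x)\|.
\]
Under a Gaussian process prior with covariance $k$, the quantity $s_\sS(x)$ is the posterior standard deviation of $f(x)$ given the values of $f$ on $\sS$. WKH adds the candidate with the largest residual $u_\sS(x)$. SBQ adds the candidate with the largest ratio $|u_\sS(x)|/s_\sS(x)$, whose square is the resulting decrease of $\|u_\sS\|^2$.

\paragraph{Deviation Herding.}
By the triangle inequality,
\begin{equation}\label{eq:Phi}
\|u_\sS\|\le\Phi_\pi(\sS):=\int s_\sS(x)\,d\pi(x).
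\end{equation}
SBQ greedily minimizes the left side, the standard deviation of the integral. Algorithm~\ref{alg:dh} greedily minimizes the right side, the integral of the standard deviation. We call it \emph{deviation herding} (DH). The variant DH$^+$ ends with a rounding step that produces positive weights.

\begin{algorithm}[H]
\caption{Deviation Herding: DH$(\pi,n)$, or DH$^+(\pi,n)$}\label{alg:dh}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a positive measure $\pi$ on a finite set $\cX$, number of iterations $n$
\STATE $\sS_0=\emptyset$
\FOR{$j=1,\dots,n$}
\STATE Choose $x_j\in\argmin_{x\in\cX}\Phi_\pi(\sS_{j-1}\cup\{x\})$ and set $\sS_j=\sS_{j-1}\cup\{x_j\}$
\ENDFOR
\STATE DH: return the rule on $\sS_n$ with weights $\bK^{-1}\bz$
\STATE DH$^+$: return the positive rule that Lemma~\ref{lem:round} computes from $\pi$ and $\sS_n$
\end{algorithmic}
\end{algorithm}

With $N=|\cX|$, the loop costs $\bigO(N^2(d+n))$ operations, using rank-one updates of the posterior covariance matrix. The rounding step solves at most $N$ eigenvector problems.

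\section{Related Works}

The closest work is~\cite{KHM}, from which we take the question. Guarantees of the same kind for subset selection also depend on restricted eigenvalues~\cite{DK}. Convex methods that recover a sparse measure from its embedding are analyzed under a separation condition on the atoms~\cite{PKP}. Worst-case rates for greedy quadrature and interpolation are given in~\cite{SKH,WSH,GKQ} and surveyed in~\cite{MK}, and near-optimal worst-case coresets are constructed in~\cite{PT}. These bounds do not improve when $\sigma_r$ is small. We know of no earlier polynomial-time algorithm for the Gaussian kernel that competes with $\sigma_r$ on arbitrary targets using $\mathrm{poly}(r,d,\log(1/\epsilon))$ nodes.

Another line of work bounds the quadrature error by the eigenvalues of the kernel integral operator of $\pi$, for example~\cite{HOL,EM}. There, closeness of the features to a low-dimensional subspace is the hypothesis. Our inverse theorem derives it from the existence of a single good rule.

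Several of our tools are borrowed. Sampling in proportion to the distance from the current span is due to Deshpande and Varadarajan~\cite{DV}, and greedy selection for a sum of distances is studied in~\cite{JLLMW}. Our one-step estimate for it adapts the analysis of randomly pivoted Cholesky~\cite{CETW}. The rounding step combines the exact matching of Nystr\"om features~\cite{HOL} with iterated rounding in the style of Beck and Fiala~\cite{BF}. Bounding a quadrature error from below by testing on squares is classical~\cite{Stroud}, and is developed for squared kernels in~\cite{HKNV}. The trace identity~\eqref{eq:trace} is a commutator computation of the kind used by Berger and Shaw~\cite{BS}. The projection step is modeled on the higher-order singular value decomposition~\cite{DDV}. Trading a polynomially larger rank for a relative error bound is familiar for tensors of fixed order~\cite{SWZ}. The main new ingredient is inequality~\eqref{eq:key}.

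\section{Convergence Results}\label{sec:theory}

We work in the following setting.

\begin{assumption}[Gaussian kernel]\label{as:kernel}
The kernel is $k(x,y)=\exp(-|x-y|^2/2)$ on $\R^d$.
\end{assumption}

Any other bandwidth or covariance reduces to this one by a linear change of variables, so all lengths below are measured in bandwidths.

\begin{assumption}[Positive target]\label{as:target}
The target $\pi$ is a positive measure of mass at most one on a finite set $\cX\subset\R^d$.
\end{assumption}

Finiteness makes the algorithms finite procedures. The size of $\cX$ appears in none of the error bounds or node counts. Assumptions~\ref{as:kernel} and~\ref{as:target} are in force throughout, and we write
\[
m=(d+1)\,\frac{r(r+1)}2 .
\]

\begin{theorem}[Near-Geometric Convergence]\label{thm:geo}
For all $n\ge1$ and $r\ge1$, the rule $\nu_n$ returned by \textnormal{DH}$(\pi,n)$ satisfies
\[
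\MMD(\pi,\nu_n)\le e^{-n/(2m)}+(8rd+2\sqrt n+1)\,\sigma_r .
\]
\end{theorem}

Thus $\bigO(r^2d\log(1/\epsilon))$ steps give error $\epsilon+\bigO\big(rd+r\sqrt{d\log(1/\epsilon)}\big)\sigma_r$, and later steps never increase the error. The algorithm does not know $r$. Nothing is assumed about the diameter of $\cX$, the distances between points, or the size of the weights. When the support is bounded, the factor in front of $\sigma_r$ can be removed.

\begin{theorem}[Approximation Guarantee]\label{thm:approx}
Suppose that $\cX$ lies in a ball of radius $\rho$, and let $\Lambda=8e^{\rho^2/2}rd$. Then \textnormal{DH}$^+(\pi,n)$ returns a positive measure $\nu_n^+$ with the same mass as $\pi$, supported on at most $4n+4$ points of $\cX$, and for every $r\ge1$,
\begin{equation}\label{eq:approx}
\MMD(\pi,\nu_n^+)\le\sqrt{2/n}\,\big(e^{-n/(2m)}+\Lambda\sigma_r\big).
\end{equation}
In particular, for $0<\epsilon<1$, the error is at most $\sigma_r+\epsilon$ once $n\ge\max\{2m\log(1/\epsilon),\,2\Lambda^2\}$.
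\end{theorem}

The proofs are in Appendices~\ref{app:geo} and~\ref{app:approx}. The latter also covers two variants. The rounding step may be replaced by $n$ steps of ordinary SBQ, if signed weights are acceptable. The greedy choice may be replaced by drawing $x_j$ with probability proportional to $s_{\sS_{j-1}}(x)\pi(\{x\})$. Then~\eqref{eq:approx} holds in expectation, and the loop costs only $\bigO(Nn(d+n))$ operations.

\subsection{Nearly Atomic Measures}\label{sec:inverse}

An algebraic analogy explains the number $m$. Suppose that a rule on $r$ nodes integrates all polynomials of degree at most $2j$ exactly. If a polynomial $q$ of degree at most $j$ vanishes at the nodes, then $\int q^2d\pi=0$, so $q$ vanishes on the support of $\pi$. On this support, the polynomials of degree at most $j$ therefore span at most $r$ dimensions. Every monomial of degree at most $2j+1$ is a product of two such polynomials and an affine function, so these monomials span at most $m$ dimensions.

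The next theorem is a stable version of this count, for all degrees at once. For a set $\sT$ of $r$ points, let $p(x)\in[0,1]$ be the posterior variance at $x$, given $\sT$, for the kernel $\sqrt{k}$.

\begin{theorem}[Inverse Theorem]\label{thm:inverse}
For every set $\sT$ of $r$ points in $\R^d$, there are a subspace $W\subset\cH$ with $\dim W\le m$ and a continuous function $\gamma$ such that, for all $x\in\R^d$,
\begin{equation}\label{eq:pointwise}
\gamma(x)\ge p(x)\big(1-p(x)\big),\qquad \dist(\phi(x),W)^2\le p(x)\big(p(x)+2\gamma(x)\big).
\end{equation}
Moreover, for every finite positive measure $\pi$ and every rule $\nu$ supported on $\sT$,
\begin{equation}\label{eq:gammaint}
\int\gamma\,d\pi\le rd\,\MMD(\pi,\nu).
\end{equation}
\end{theorem}

Where $p\le1/2$, the theorem gives $\dist(\phi(x),W)\le\sqrt8\,\gamma(x)$. The integral of this distance is therefore of the order of $\MMD(\pi,\nu)$ itself, and not of its square root. Where $p>1/2$, the target may have large mass, but Lemma~\ref{lem:split} shows that this part has a small embedding. The constants do not deteriorate when points of $\sT$ approach each other.

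\medskip\noindent
\emph{Proof Outline.} Write $\phi(x)=\psi_x\otimes\psi_x$, where $\psi$ is a feature map for $\sqrt k$. Split each factor into its part in $V=\spn\psi_\sT$ and its part in $V^\perp$. The block $V\otimes V$ has low dimension. The block $V^\perp\otimes V^\perp$ is invisible to $\nu$, so the MMD controls it. The difficulty lies in the two mixed blocks, which are neither low-dimensional nor small enough. Exchanging the two factors swaps these blocks. The Gaussian Poincar\'e inequality in the difference of the two variables then bounds them by terms of the two harmless kinds. Details are in Appendix~\ref{app:inverse}.

\subsection{Removing the Dimension}

If the nodes need not be data points, the dependence on $d$ can be eliminated.

\begin{theorem}[Dimension-Free Guarantee]\label{thm:free}
Suppose that $\cX$ lies in the ball of radius $\rho$ about the origin. Let $r\ge1$, $0<\epsilon<1$, $0<\eta\le1$, and $L=1+\log((1+\rho^2)/\epsilon^2)$. In time polynomial in $N$, $d$ and the stated number of nodes, one can compute
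\begin{enumerate}
\item[(i)] a rule with $\bigO(r^3L^3)$ nodes and MMD at most $\bigO(r^2L^2)\,\sigma_r+2\epsilon$;
\item[(ii)] a positive rule with $\bigO(e^{\rho^2}r^4L^4/\eta^3)$ nodes and MMD at most $(1+\eta)\sigma_r+2\epsilon$.
\end{enumerate}
\end{theorem}

\noindent
\emph{Proof Outline.} The competing nodes span at most $r$ dimensions. We greedily build a subspace of dimension $\bigO(rL^2/\eta)$ that serves almost as well. Projecting onto it, with a reweighting, keeps the target positive and does not increase $\sigma_r$. Theorems~\ref{thm:geo} and~\ref{thm:approx} are then applied in the subspace. See Appendix~\ref{app:free}.

\medskip
Part (ii) is a guarantee of the type sought in~\cite{KHM} for compactly supported targets. It has no condition number and no dependence on the dimension, and the price is a polynomial number of nodes in place of a linear one.

\section{Distributed Kernel Herding}\label{sec:distributed}

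Suppose that the data are divided among $J$ machines, so that $\pi=\pi_1+\dots+\pi_J$ and machine $j$ holds the positive measure $\pi_j$. As in~\cite{KHM}, each machine sends one summary to a server, which summarizes their union. In~\cite{KHM} the candidate nodes are split at random, and each machine approximates the whole target. Here the candidates are the data, the split is arbitrary, and each machine uses only its own part of the target.

\begin{algorithm}[H]
\caption{Distributed Deviation Herding}\label{alg:dist}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} the parts $\pi_1,\dots,\pi_J$, number of iterations $n$
\STATE Machine $j$ sends $\pi_j'=\mathrm{DH}^+(\pi_j,n)$ to the server \quad // \emph{in parallel}
\STATE The server returns $\mathrm{DH}^+(\pi_1'+\dots+\pi_J',\,n)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dist}
In the setting of Theorem~\ref{thm:approx}, let $n\ge2\Lambda^2$. For any number of machines and any partition, Algorithm~\ref{alg:dist} returns a positive rule on at most $4n+4$ data points, with MMD at most
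\[
3\sqrt{2/n}\,\big(e^{-n/(2m)}+\Lambda\sigma_r\big).
\]
\end{theorem}

\noindent
\emph{Proof Sketch.} The subspace $W$ of Theorem~\ref{thm:inverse} is good for all the parts at once, because $\int\dist(\phi(x),W)\,d\pi(x)$ is additive over them. See Appendix~\ref{app:dist}.

\section{Lower Bounds}\label{sec:lower}

Three examples show which features of Theorems~\ref{thm:geo} and~\ref{thm:approx} are necessary. In each of them, $\pi$ is a probability measure and $\cX$ is its support.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For $d\ge10$ and $0<h\le1$, there is a target in the ball of radius $\sqrt3$ in $\R^d$ with $\sigma_{d+1}\le9h^4$, such that every rule on fewer than $\binom d3$ points of $\cX$ has MMD at least $h^3/d^3$.
\item[(b)] For $\rho\ge3$, there is a target in a ball of radius $\rho$, in dimension $d=\bigO(\rho^{10})$, with $\sigma_1\le\sqrt3\,e^{-\rho^2/2}/\rho$, such that every rule on at most $e^{\rho^2}/16$ points of $\cX$ has MMD at least $e^{-\rho^2/2}/\sqrt2$.
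\item[(c)] For every integer $M\ge2$, there is a target on $\R$ with $\sigma_3\le2M^{-5/2}$, such that WKH and SBQ with candidate set $\cX$ still have MMD at least $M^{-2}/4$ after $M$ steps.
\end{enumerate}
\end{theorem}

Suppose that some method with nodes in $\cX$ guarantees error $e^{-n/m'}+(dn)^C\sigma_r$ for $r=d+1$, with a fixed $C$. Apply part (a) with $n=\binom d3-1$ and $h=d^{-4C-5}$. This gives $e^{-n/m'}\ge h^3/(2d^3)$, so $m'$ is at least of order $r^2d/\log d$. The exponent in Theorem~\ref{thm:geo} is thus optimal up to a logarithm in this case.

By part (b), the factor $e^{\rho^2}$ in the node count of Theorem~\ref{thm:approx} is necessary. The same example shows that, with $\mathrm{poly}(r,d,\log(1/\epsilon))$ data points as nodes, the factor multiplying $\sigma_r$ in Theorem~\ref{thm:geo} cannot be a constant.

On the target in part (c), DH reaches error $\bigO(M^{-5/2}\sqrt{\log M})$ in $\bigO(\log M)$ steps. Hence Theorem~\ref{thm:geo} is false for WKH and SBQ run on the data, already in dimension one.

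\section{Conclusion}

For the Gaussian kernel, an efficient algorithm can compete with the best $r$-node rule on every target, with no conditioning assumption. The reason is that a positive measure which is nearly atomic in MMD has nearly low-dimensional features. The same fact gives positive weights, a dimension-free version, and a one-round distributed algorithm for every $r$.

Our lower bounds apply only to nodes taken from the data. We do not know whether free nodes allow an efficient algorithm with $r\,\mathrm{polylog}(r/\epsilon)$ nodes, or a constant factor without the term $e^{\rho^2}$. The proof of the inverse theorem uses the Gaussian kernel in an essential way, and its extension to other analytic kernels is open.

\begin{thebibliography}{99}\small

\bibitem{BLO} F.~Bach, S.~Lacoste-Julien and G.~Obozinski. On the equivalence between herding and conditional gradient algorithms. In \emph{ICML}, 2012.

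\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.

\bibitem{BS} C.~A. Berger and B.~I. Shaw. Selfcommutators of multicyclic hyponormal operators are always trace class. \emph{Bulletin of the American Mathematical Society}, 79, 1973.

\bibitem{CETW} Y.~Chen, E.~N. Epperly, J.~A. Tropp and R.~J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Communications on Pure and Applied Mathematics}, 78, 2025.

\bibitem{CWS} Y.~Chen, M.~Welling and A.~Smola. Super-samples from kernel herding. In \emph{UAI}, 2010.

\bibitem{DK} A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.

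\bibitem{DDV} L.~De~Lathauwer, B.~De~Moor and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications}, 21, 2000.

\bibitem{DV} A.~Deshpande and K.~Varadarajan. Sampling-based dimension reduction for subspace approximation. In \emph{STOC}, 2007.

\bibitem{EM} E.~N. Epperly and E.~Moreno. Kernel quadrature with randomly pivoted Cholesky. In \emph{NeurIPS}, 2023.

\bibitem{GKQ} Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. Preprint, arXiv:2612.30488, 2026.

\bibitem{HOL} S.~Hayakawa, H.~Oberhauser and T.~Lyons. Positively weighted kernel quadrature via subsampling. In \emph{NeurIPS}, 2022.

\bibitem{HKNV} A.~Hinrichs, D.~Krieg, E.~Novak and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{Journal of Complexity}, 65, 2021.

\bibitem{HD} F.~Husz\'ar and D.~Duvenaud. Optimally-weighted herding is Bayesian quadrature. In \emph{UAI}, 2012.

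\bibitem{JLLMW} S.~Jiang, D.~Li, I.~M. Li, A.~V. Mahankali and D.~P. Woodruff. Streaming and distributed algorithms for robust column subset selection. arXiv:2107.07657, 2021.

\bibitem{KOG} T.~Karvonen, C.~J. Oates and M.~Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. arXiv:2004.12654, 2020.

\bibitem{KHM} R.~Khanna, L.~Hodgkinson and M.~W. Mahoney. Geometric rates of convergence for kernel-based sampling algorithms. arXiv:1907.08410, 2019.

\bibitem{MK} M.~Mahsereci and T.~Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

\bibitem{PT} J.~M. Phillips and W.~M. Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete \& Computational Geometry}, 63, 2020.

\bibitem{PKP} C.~Poon, N.~Keriven and G.~Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Foundations of Computational Mathematics}, 23, 2023.

\bibitem{SKH} G.~Santin, T.~Karvonen and B.~Haasdonk. Sampling based approximation of linear functionals in reproducing kernel Hilbert spaces. arXiv:2004.00556, 2020.

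\bibitem{SWZ} Z.~Song, D.~P. Woodruff and P.~Zhong. Relative error tensor low rank approximation. In \emph{SODA}, 2019.

\bibitem{Stroud} A.~H. Stroud. \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.

\bibitem{WSH} T.~Wenzel, G.~Santin and B.~Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411, 2021.

\end{thebibliography}

\appendix
\section{Appendix}

We prove the inverse theorem first, since the other upper bounds depend on it. For those bounds, we fix an arbitrary rule $\nu$ on a set $\sT$ of $r$ points, allowing zero weights, and put $\sigma=\MMD(\pi,\nu)$. The algorithms do not depend on $\nu$, so it suffices to prove each bound with $\sigma$ in place of $\sigma_r$.

\subsection{Proof of Theorem~\ref{thm:inverse}}\label{app:inverse}

The only outside result we need is the Gaussian Poincar\'e inequality~\cite[Section~4.1]{BGL}. For a smooth function $h$ on $\R^d$, square integrable for the weight $e^{-|v|^2}$ and with weighted mean $\bar h$, it states that
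\begin{equation}\label{eq:poincare}
\int|\nabla h|^2e^{-|v|^2}dv\ge2\int(h-\bar h)^2e^{-|v|^2}dv .
\end{equation}

\paragraph{Step 1: a square root of the feature map.}
Let $\psi_x(z)=c_d\,e^{-|z-x|^2/2}$, normalized in the real space $L^2(\R^d)$. Then $\langle\psi_x,\psi_y\rangle=\sqrt{k(x,y)}$. We may therefore take
\[
\phi(x)=\psi_x\otimes\psi_x\in L^2(\R^d\times\R^d),
\]
and regard $\cH$ as a closed subspace of this space. Let $P$ be the orthogonal projection onto $V=\spn\{\psi_t:t\in\sT\}$, which has dimension $r$, and let $Q=I-P$. Then $p(x)=\|Q\psi_x\|^2$. Both $P$ and $Q$ preserve Schwartz functions.

On Schwartz functions, define $a_i=z_i+\partial_i$, with formal adjoint $a_i^*=z_i-\partial_i$. Direct computation gives
\[
a_i\psi_x=x_i\psi_x,\qquad a_ia_i^*-a_i^*a_i=2I .
\]
The first identity shows that $a_iV\subset V$. Let $B_i=Pa_iQ$. It extends to a bounded operator, namely the adjoint of the finite-rank operator $Qa_i^*P$. Since $Pa_iP=a_iP$, we have
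\begin{equation}\label{eq:commute}
a_iP=Pa_i-B_i,\qquad a_iQ=Qa_i+B_i .
\end{equation}
Set
\[
G=\frac12\sum_{i=1}^dB_i^*B_i,\qquad\gamma(x)=\langle\psi_x,G\psi_x\rangle .
\]
The operator $G$ is positive semidefinite, and $G=QGQ$.

\paragraph{Step 2: the trace of $G$.}
Sum the identity $\|a_i^*v\|^2=\|a_iv\|^2+2\|v\|^2$ over an orthonormal basis of $V$. This gives $\|a_i^*P\|_\HS^2=\|Pa_iP\|_\HS^2+2r$. The operators $Pa_i^*P$ and $Pa_iP$ are adjoint, so their Hilbert--Schmidt norms are equal. Hence
\begin{equation}\label{eq:trace}
\|B_i\|_\HS^2=\|a_i^*P\|_\HS^2-\|Pa_i^*P\|_\HS^2=2r,\qquad\text{so}\qquad\tr G=rd .
\end{equation}

Identify tensors with Hilbert--Schmidt operators, and let $C=\int Q\psi_x\otimes Q\psi_x\,d\pi(x)$. Since $Q\psi_t=0$ for $t\in\sT$, we have $C=(Q\otimes Q)(\mu_\pi-\mu_\nu)$. Therefore
\begin{equation}\label{eq:C}
\iint\langle Q\psi_x,Q\psi_y\rangle^2\,d\pi(x)\,d\pi(y)=\|C\|_\HS^2\le\MMD(\pi,\nu)^2 .
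\end{equation}
It follows that $\int\gamma\,d\pi=\tr(GC)\le\tr(G)\,\|C\|_\HS\le rd\,\MMD(\pi,\nu)$, which is~\eqref{eq:gammaint}.

\paragraph{Step 3: the mixed block.}
We claim that
\begin{equation}\label{eq:key}
\|(P\otimes Q)F\|^2\le\big\langle F,(G\otimes Q+P\otimes G)F\big\rangle\qquad\text{for all }F\in\cH .
\end{equation}
Both sides are continuous in $F$, so we may assume that $F$ is a finite combination of vectors $\phi(x)$. Let $Z_i=a_i\otimes I-I\otimes a_i$, and let $\tau$ be the operator that exchanges the two factors. Then $Z_iF=0$ and $\tau F=F$. Put $Y=(P\otimes Q)F$, a Schwartz function. By~\eqref{eq:commute},
\[
Z_iY=(P\otimes Q)Z_iF-(B_i\otimes Q)F-(P\otimes B_i)F=-(B_i\otimes Q)F-(P\otimes B_i)F .
\]
The last two terms lie in $V\otimes V^\perp$ and $V\otimes V$ respectively, so they are orthogonal. Thus
\begin{equation}\label{eq:upper}
\sum_i\|Z_iY\|^2=2\big\langle F,(G\otimes Q+P\otimes G)F\big\rangle .
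\end{equation}

Next, write the variables of $Y$ as $(z,z')$, and pass to the orthogonal coordinates $u=(z+z')/\sqrt2$ and $v=(z-z')/\sqrt2$. Then $Z_i=\sqrt2\,(v_i+\partial_{v_i})$, and $\tau$ replaces $v$ by $-v$. If $Y=e^{-|v|^2/2}h(u,v)$, then $Z_iY=\sqrt2\,e^{-|v|^2/2}\partial_{v_i}h$. Apply~\eqref{eq:poincare} in $v$ for each $u$. The weighted norm of $h-\bar h$ is at least that of its odd part in $v$, which is the odd part of $h$. Integrating over $u$ gives
\[
\sum_i\|Z_iY\|^2\ge4\,\Big\|\frac{Y-\tau Y}2\Big\|^2=2\|Y\|^2 .
\]
The equality holds because $Y\in V\otimes V^\perp$ and $\tau Y\in V^\perp\otimes V$ are orthogonal. Together with~\eqref{eq:upper}, this proves~\eqref{eq:key}.

Taking $F=\phi(x)$ in~\eqref{eq:key} gives $p(1-p)\le\gamma p+(1-p)\gamma=\gamma$. This is the first inequality in~\eqref{eq:pointwise}.

\paragraph{Step 4: the subspace.}
The operator $Pa_i=a_iP+B_i$ is bounded. Consider the bounded linear map on $\cH$ given by
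\[
F\longmapsto\big((P\otimes P)F,\ (P\otimes Pa_1)F,\ \dots,\ (P\otimes Pa_d)F\big).
\]
It sends $\phi(x)$ to $d+1$ multiples of the symmetric tensor $P\psi_x\otimes P\psi_x$. Its range thus has dimension at most $(d+1)r(r+1)/2=m$, and its null space $\cH_0$ has codimension at most $m$ in $\cH$.

Let $F\in\cH_0$. Then
\[
(P\otimes B_i)F=(P\otimes Pa_i)F-(I\otimes a_iP)(P\otimes P)F=0,
\]
so the term with $P\otimes G$ in~\eqref{eq:key} vanishes. Using $(P\otimes P)F=0$ and $\tau F=F$, we obtain
\begin{equation}\label{eq:coercive}
\|F\|^2=2\|(P\otimes Q)F\|^2+\|(Q\otimes Q)F\|^2\le\langle F,EF\rangle,
\end{equation}
where $E$ is the compression to $\cH$ of the bounded positive semidefinite operator $(Q+2G)\otimes Q$.

Let $W$ be the spectral subspace of $E$ for the interval $[0,1)$. Every nonzero $F\in W$ has $\langle F,EF\rangle<\|F\|^2$. By~\eqref{eq:coercive}, $W\cap\cH_0=\{0\}$, so $\dim W\le m$. By the spectral theorem, $\dist(F,W)^2\le\langle F,EF\rangle$ for all $F\in\cH$. For $F=\phi(x)$ the right side equals $(p(x)+2\gamma(x))\,p(x)$. \qed

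\subsection{Auxiliary Lemmas}

Let $W$, $p$ and $\gamma$ be as above. Split $\R^d$ into $\sI=\{p\le1/2\}$ and $\sO=\{p>1/2\}$. Write $\pi_\sI$ and $\pi_\sO$ for the restrictions of $\pi$, and put $\Gamma_\sI=\int_\sI\gamma\,d\pi$ and $\Gamma_\sO=\int_\sO\gamma\,d\pi$. By~\eqref{eq:gammaint},
\begin{equation}\label{eq:Gamma}
\Gamma_\sI+\Gamma_\sO\le rd\,\sigma .
\end{equation}

\begin{lemma}\label{lem:split}
For every set $\sS$ of at most $n$ points,
\[
\int_\sI\dist(\phi(x),W)\,d\pi\le\sqrt8\,\Gamma_\sI,\qquad
\|\mu_{\pi_\sO}\|\le2\Gamma_\sO+\sigma,\qquad
\int_\sO(1-s_\sS)\,d\pi\le6\Gamma_\sO+2\sqrt n\,\sigma .
\]
\end{lemma}

\begin{proof}
On $\sI$ we have $p\le2\gamma$, so $p(p+2\gamma)\le8\gamma^2$. This gives the first bound.

On $\sO$ we have $1-p\le2\gamma$. The number $\|\mu_{\pi_\sO}\|$ is the norm in $L^2(\pi_\sO\times\pi_\sO)$ of the function
\[
\langle\psi_x,\psi_y\rangle=\langle P\psi_x,P\psi_y\rangle+\langle Q\psi_x,Q\psi_y\rangle .
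\]
By Cauchy--Schwarz, the first term has norm at most $\int_\sO(1-p)\,d\pi\le2\Gamma_\sO$. By~\eqref{eq:C}, the second has norm at most $\sigma$.

For the third bound, let $b_x=Q\psi_x\otimes Q\psi_x$, and view $\Pi_\sS$ as an orthogonal projection of $L^2(\R^d\times\R^d)$. On $\sO$ we have $\|\phi(x)-b_x\|^2=1-p^2\le(1+p)\gamma/p\le3\gamma$. Hence
\[
1-s_\sS(x)\le1-s_\sS(x)^2=\|\Pi_\sS\phi(x)\|^2\le6\gamma(x)+2\|\Pi_\sS b_x\|^2 .
\]
With $A=\int b_x\otimes b_x\,d\pi$, we have $\int\|\Pi_\sS b_x\|^2d\pi=\tr(\Pi_\sS A)\le\sqrt n\,\|A\|_\HS$. Finally, $\|A\|_\HS^2=\iint\langle Q\psi_x,Q\psi_y\rangle^4\,d\pi\,d\pi\le\sigma^2$ by~\eqref{eq:C}, since these inner products lie in $[-1,1]$.
\end{proof}

The next lemma shows that a good subspace guarantees progress at every step.

\begin{lemma}\label{lem:step}
Let $\lambda$ be a positive measure on $\cX$, and put $D_\lambda=\int\dist(\phi(x),W)\,d\lambda$. Suppose that $\Phi_\lambda(\sS)>0$, and draw $x$ from the probability measure $s_\sS\,\lambda/\Phi_\lambda(\sS)$. Then
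\[
\E\big[\Phi_\lambda(\sS)-\Phi_\lambda(\sS\cup\{x\})\big]\ge\frac{\Phi_\lambda(\sS)-2D_\lambda}{2m}.
\]
Consequently, the set chosen by Algorithm~\ref{alg:dh} on input $(\lambda,n)$ satisfies
\begin{equation}\label{eq:decay}
\Phi_\lambda(\sS_n)\le e^{-n/(2m)}\lambda(\cX)+2D_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\lambda(\sS)$. Where $s_\sS(x)>0$, define the unit vector $\xi_x=(I-\Pi_\sS)\phi(x)/s_\sS(x)$. Then
\[
s_{\sS\cup\{x\}}(y)=s_\sS(y)\sqrt{1-\langle\xi_x,\xi_y\rangle^2}\le s_\sS(y)\Big(1-\tfrac12\langle\xi_x,\xi_y\rangle^2\Big).
\]
The expected decrease is therefore at least $\frac12\Phi\|\Sigma\|_\HS^2$, where $\Sigma=\E[\xi_x\otimes\xi_x]$.

Let $\Pi'$ be the orthogonal projection onto $W'=(I-\Pi_\sS)W$, which has rank at most $m$. Since $\dist(\xi_x,W')\le1$,
\[
\dist(\xi_x,W')^2\le\dist(\xi_x,W')\le\dist(\phi(x),W)/s_\sS(x).
\]
Taking expectations shows that $t:=\tr(\Pi'\Sigma)\ge1-D_\lambda/\Phi$. By Cauchy--Schwarz, $\|\Sigma\|_\HS^2\ge t^2/m\ge(2t-1)/m$. This proves the first claim.

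The greedy choice does at least as well as the random one. So
\[
\Phi_\lambda(\sS_{j+1})-2D_\lambda\le\Big(1-\frac1{2m}\Big)\big(\Phi_\lambda(\sS_j)-2D_\lambda\big),
\]
and this also holds when $\Phi_\lambda(\sS_j)=0$. Iterating from $\Phi_\lambda(\emptyset)=\lambda(\cX)$ gives~\eqref{eq:decay}.
\end{proof}

The last lemma defines the rounding step of DH$^+$.

\begin{lemma}\label{lem:round}
Given a positive measure $\lambda$ on $\cX$ and a set $\sS$ of at most $n$ points, one can compute a positive measure $\lambda'$ of the same mass, on at most $4n+4$ atoms of $\lambda$, such that $\MMD(\lambda,\lambda')\le\sqrt{2/n}\,\Phi_\lambda(\sS)$.
\end{lemma}

\begin{proof}
Write $s=s_\sS$ and $\Phi=\Phi_\lambda(\sS)$, and let $\xi_x$ be as above. The kernel is strictly positive definite, so $s$ vanishes only on $\sS$. We leave the weights on $\sS$ unchanged. If $\Phi=0$, there is nothing more to do. Otherwise, write the weight of each remaining atom as $y_x\Phi/(n\,s(x))$. The initial values $y^0_x$ sum to $n$.

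Call $x$ \emph{free} if $0<y_x<1$. Only free coordinates will be changed, and they will stay in $[0,1]$. Define
\[
\Xi(y)=\Big\|\sum_x(y_x-y^0_x)\xi_x\Big\|^2+2\sum_{x\text{ initially free}}y_x(1-y_x),
\]
so that $\Xi(y^0)\le2n$.

Suppose that there are $f>2(n+2)$ free coordinates. Consider the vectors $v$ supported on them that satisfy
\[
\sum_xv_x=0,\qquad\sum_x\frac{v_x}{s(x)}=0,\qquad\sum_x\frac{v_x}{s(x)}\,\Pi_\sS\phi(x)=0 .
\]
They form a space of dimension at least $f-(n+2)>f/2$. The Gram matrix of the free $\xi_x$ has trace $f$, so its compression to this space has an eigenvalue at most $2$. A corresponding eigenvector $v$ satisfies $\|\sum_xv_x\xi_x\|^2\le2|v|^2$, which makes $\Xi$ concave in the direction $v$. Move $y$ along $v$ or $-v$ until a free coordinate reaches $0$ or $1$. By concavity, one of the two moves does not increase $\Xi$, and we make that move. Each move reduces the number of free coordinates.

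At the end, at most $2n+4$ coordinates are free. At most $n$ coordinates are $1$ or larger, since $\sum_xy_x=n$ is preserved. Together with $\sS$, this leaves at most $4n+4$ atoms. The mass and the projection of the embedding onto $\spn\phi(\sS)$ are also preserved. Hence $\mu_{\lambda'}-\mu_\lambda=(\Phi/n)\sum_x(y_x-y^0_x)\xi_x$, whose norm is at most $(\Phi/n)\sqrt{2n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

Let $D=D_{\pi_\sI}$, so that $D\le\sqrt8\,\Gamma_\sI$ by Lemma~\ref{lem:split}. Put
\[
\Psi_j=\Phi_\pi(\sS_j)-\pi(\sO)=\Phi_{\pi_\sI}(\sS_j)-\int_\sO(1-s_{\sS_j})\,d\pi .
\]
Adding a point decreases $\Phi_\pi$ at least as much as it decreases $\Phi_{\pi_\sI}$. The algorithm maximizes the decrease of $\Phi_\pi$. So Lemma~\ref{lem:step}, applied to $\pi_\sI$, gives
\[
\Psi_j-\Psi_{j+1}\ge\frac{\Phi_{\pi_\sI}(\sS_j)-2D}{2m}\ge\frac{\Psi_j-2D}{2m}.
\]
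The first inequality is trivial if $\Phi_{\pi_\sI}(\sS_j)=0$. Since $\Psi_0\le1$, we get $\Psi_n\le e^{-n/(2m)}+2D$. Now apply~\eqref{eq:Phi} to $\pi_\sI$, and then Lemma~\ref{lem:split}:
\begin{align*}
\MMD(\pi,\nu_n)&\le\Phi_{\pi_\sI}(\sS_n)+\|\mu_{\pi_\sO}\|
=\Psi_n+\int_\sO(1-s_{\sS_n})\,d\pi+\|\mu_{\pi_\sO}\|\\
&\le e^{-n/(2m)}+2\sqrt8\,\Gamma_\sI+8\Gamma_\sO+(2\sqrt n+1)\sigma .
\end{align*}
The theorem follows from~\eqref{eq:Gamma}. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

If $x$ and $y$ are drawn independently from a probability measure on a ball of radius $\rho$, then $\E|x-y|^2\le2\rho^2$. By Jensen's inequality, $\E\,k(x,y)\ge e^{-\rho^2}$. Hence $\pi(\sO)\le e^{\rho^2/2}\|\mu_{\pi_\sO}\|$. Since $\dist(\phi(x),W)\le1$, Lemma~\ref{lem:split} and~\eqref{eq:Gamma} give
\begin{equation}\label{eq:D}
D_\pi\le\sqrt8\,\Gamma_\sI+e^{\rho^2/2}(2\Gamma_\sO+\sigma)\le4e^{\rho^2/2}rd\,\sigma=\Lambda\sigma/2 .
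\end{equation}
By~\eqref{eq:decay}, $\Phi_\pi(\sS_n)\le e^{-n/(2m)}+\Lambda\sigma$. Lemma~\ref{lem:round} completes the proof. \qed

\medskip
We also justify the two variants stated after the theorem. With random selection, the recursion in Lemma~\ref{lem:step} holds in expectation, and so does~\eqref{eq:approx}. For the SBQ variant, let $\Phi=\Phi_\pi(\sS_n)$. For $\sS\supset\sS_n$, write $g=\|u_\sS\|^2$, and let $\Delta$ be its decrease in one SBQ step. Then $|u_\sS|\le\sqrt\Delta\,s_\sS$ on $\cX$, so $g=\int u_\sS\,d\pi\le\sqrt\Delta\,\Phi$. Each step therefore increases $1/g$ by at least $\Delta/g^2\ge\Phi^{-2}$, unless $g$ has reached zero. After $n$ steps the error is at most $\Phi/\sqrt n$.

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $U$ be a linear subspace of $\R^d$, and write $x=x_U+x_\perp$ for the orthogonal decomposition. For a measure $\lambda$, let $\lambda^U$ be the image of $e^{-|x_\perp|^2/2}\lambda(dx)$ under the map $x\mapsto x_U$. The measure $\pi^U$ is positive, has mass at most one, and is supported in the ball of radius $\rho$ in $U$.

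In any orthonormal coordinates, $x\mapsto\big(e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb{N}_0^d}$ is a feature map for $k$. Let $\mu_\alpha$ be the corresponding coordinates of $\mu_\pi$. Choose the axes so that each lies in $U$ or in $U^\perp$, and let $\deg_U(\alpha)$ be the sum of the $\alpha_i$ over the axes in $U^\perp$. Passing from $\lambda$ to $\lambda^U$ keeps the coordinates of the embedding with $\deg_U(\alpha)=0$, and sets the others to zero. Put $\ell(U)=\sum_{\deg_U(\alpha)\ge1}\mu_\alpha^2$. Then, for every rule $\nu'$ supported in $U$,
\begin{equation}\label{eq:pyth}
\MMD(\pi,\nu')^2=\ell(U)+\MMD(\pi^U,\nu')^2,\qquad\text{and also}\qquad\MMD(\pi^U,\nu^U)\le\sigma .
\end{equation}
The rule $\nu^U$ has at most $r$ nodes, all in $U$.

Write $\theta=\langle x_\perp,y_\perp\rangle$, and define the symmetric matrix
\[
\bM_U=\iint k(x,y)\,\frac{1-e^{-\theta}}{\theta}\,x_\perp y_\perp^\top\,d\pi(x)\,d\pi(y),
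\]
where the fraction equals $1$ at $\theta=0$. Starting from $U_0=\{0\}$, obtain $U_{j+1}$ from $U_j$ by adding a top eigenvector of $\bM_{U_j}$ on $U_j^\perp$. If $U_j=\R^d$, leave it unchanged.

\begin{lemma}\label{lem:subspace}
For $d'=\lceil4rL^2/\eta\rceil$, we have $\ell(U_{d'})\le(1+\eta)\sigma^2+\epsilon^2$.
\end{lemma}

\begin{proof}
The multinomial theorem gives the following identities, where $v_i$ is the unit vector of an axis in $U^\perp$:
\begin{equation}\label{eq:multi}
\omega_q(U):=\sum_{\deg_U(\alpha)=q}\mu_\alpha^2=\iint k(x,y)\,e^{-\theta}\frac{\theta^q}{q!}\,d\pi\,d\pi,
\qquad
v_i^\top\bM_Uv_i=\sum_{\deg_U(\alpha)\ge1}\frac{\alpha_i}{\deg_U(\alpha)}\,\mu_\alpha^2 .
\end{equation}
For the second, we use $\sum_{|\beta|=q}\beta_i\,x_\perp^\beta y_\perp^\beta/\beta!=x_iy_i\,\theta^{q-1}/(q-1)!$, divide by $q$, and sum over $q\ge1$. The first shows that $\omega_q(U)$ does not depend on the choice of axes. Let $H_q=1+\frac12+\dots+\frac1q$, with $H_0=0$, and define
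\[
\Theta(U)=\sum_{q\ge1}H_q\,\omega_q(U)\ \ge\ \sum_{q\ge1}\omega_q(U)=\ell(U).
\]

Let $\zeta_j$ be the top eigenvalue of $\bM_{U_j}$. Take its eigenvector as an axis. Since $H_q-H_{q-a}\ge a/q$ for $0\le a\le q$, identity~\eqref{eq:multi} gives
\[
\Theta(U_j)-\Theta(U_{j+1})\ge\zeta_j .
\]
Next, let $U'=U_j+\spn\sT$, and choose axes adapted to both $U_j$ and $U'$. At most $r$ of them lie in $U'\cap U_j^\perp$. Summing the second identity in~\eqref{eq:multi} over these axes gives
\[
r\zeta_j\ge\ell(U_j)-\ell(U')\ge\ell(U_j)-\sigma^2,
\]
where the last step is~\eqref{eq:pyth} for $U'$ and $\nu$.

Suppose that the lemma fails. The sequence $\ell(U_j)$ is nonincreasing, so $\ell(U_j)>(1+\eta)\sigma^2+\epsilon^2$ for all $j\le d'$. In particular, $\zeta_j\ge\eta\,\ell(U_j)/(2r)$. By~\eqref{eq:multi}, $\sum_qq\,\omega_q(U_j)=\iint k\,\theta\,d\pi\,d\pi\le\rho^2$. Using $H_q\le1+\log q$ and Jensen's inequality,
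\[
\Theta(U_j)\le\ell(U_j)\Big(1+\log\frac{\rho^2}{\ell(U_j)}\Big)\le L\,\ell(U_j).
\]
Hence $\Theta(U_{j+1})\le(1-\eta/(2rL))\,\Theta(U_j)$, and $\Theta(U_0)\le L$. This yields $\ell(U_{d'})\le Le^{-2L}\le e^{-L}<\epsilon^2$, a contradiction.
\end{proof}

Take $U=U_{d'}$, and run Algorithm~\ref{alg:dh} on $\pi^U$ inside $U$, which has dimension at most $d'$. By~\eqref{eq:pyth}, Theorems~\ref{thm:geo} and~\ref{thm:approx} apply with $d'$ in place of $d$ and with $\sigma$ as the benchmark.

For (i), take $\eta=1$ and $n=\lceil(d'+1)r(r+1)\log(1/\epsilon)\rceil=\bigO(r^3L^3)$. By Theorem~\ref{thm:geo}, DH approximates $\pi^U$ with error $\epsilon+\bigO(r^2L^2)\sigma$. By~\eqref{eq:pyth}, the error for $\pi$ is larger by at most $\sqrt{\ell(U)}\le\sqrt2\,\sigma+\epsilon$.

For (ii), define $m$ and $\Lambda$ with $d'$ in place of $d$, and take $n=\lceil\max\{2m\log(1/\epsilon),2\Lambda^2/\eta\}\rceil=\bigO(e^{\rho^2}r^4L^4/\eta^3)$. By Theorem~\ref{thm:approx}, DH$^+$ approximates $\pi^U$ with error at most $\sqrt\eta\,\sigma+\epsilon$. By~\eqref{eq:pyth} and the triangle inequality in $\R^2$, the error for $\pi$ is at most $\sqrt{1+2\eta}\,\sigma+\sqrt2\,\epsilon\le(1+\eta)\sigma+2\epsilon$. \qed

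\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

Let $\delta=\sqrt{2/n}\,(e^{-n/(2m)}+\Lambda\sigma)$ and $\pi'=\sum_j\pi_j'$. Apply~\eqref{eq:decay} and Lemma~\ref{lem:round} to each $\pi_j$, with the same subspace $W$. The masses of the $\pi_j$ sum to at most one, and $\sum_jD_{\pi_j}=D_\pi\le\Lambda\sigma/2$ by~\eqref{eq:D}. Hence
\[
\MMD(\pi,\pi')\le\sum_j\MMD(\pi_j,\pi_j')\le\delta .
\]
The measure $\pi'$ is positive, has the same mass as $\pi$, lies in the same ball, and satisfies $\sigma_r(\pi')\le\sigma+\delta$. By Theorem~\ref{thm:approx}, the server approximates it with error at most $\delta+\sqrt{2/n}\,\Lambda\delta\le2\del ta$. The total error is at most $3\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Let $v_1,\dots,v_d$ be the standard basis, and let $\mathbf 1$ be their sum. Let $\pi$ be uniform on the $\binom d3$ points $h(v_i+v_j+v_l)$ with $i<j<l$. Suppose that a rule on $\cX$ omits the point indexed by $(i,j,l)$. The feature coordinate $x_ix_jx_l\,e^{-|x|^2/2}$ from Appendix~\ref{app:free} vanishes on the rest of $\cX$. The MMD is therefore at least $h^3e^{-3/2}/\binom d3\ge h^3/d^3$.

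For the upper bound, put
\[
c=\frac{3h}d\mathbf 1,\qquad b=\frac{d-6}{d-2}\in[1/2,1],\qquad w=\frac{3(d-3)}{(d-1)b^2}\le12 .
\]
Let $\nu$ give weight $1-w$ to $c$, and weight $w/d$ to each of the points $c+bh(v_i-\mathbf 1/d)$. Both $\pi$ and $\nu$ are invariant under permutations of the coordinates, and both live on the hyperplane $\sum_ix_i=3h$. On this hyperplane, the symmetric polynomials of degree at most $3$ are spanned by $1$, $q_2$ and $q_3$, where $q_j(x)=\sum_i(x_i-3h/d)^j$. Both measures have mass one, and
\begin{align*}
\int q_2\,d\pi&=\frac{3(d-3)}d\,h^2=wb^2\,\frac{d-1}d\,h^2=\int q_2\,d\nu,\\
\int q_3\,d\pi&=\frac{3(d-3)(d-6)}{d^2}\,h^3=wb^3\,\frac{(d-1)(d-2)}{d^2}\,h^3=\int q_3\,d\nu .
\end{align*}
So they agree on all polynomials of degree at most $3$. The fourth derivative of $\phi$ in any unit direction has norm $\sqrt{105}$. Taylor's theorem at $c$ gives
\[
\MMD(\pi,\nu)\le\frac{\sqrt{105}}{24}\int|x-c|^4\,d|\pi-\nu|\le\frac{\sqrt{105}}{24}\,(9+12)h^4\le9h^4 .
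\]

\paragraph{Part (b).}
Let $a=e^{-\rho^2}$ and $N=\lceil\rho^2/a\rceil$. Draw $N$ independent points uniformly from $\{\pm\rho/\sqrt d\}^d$. By Hoeffding's inequality, each pair has $|\langle x,y\rangle|>\rho^{-2}$ with probability at most $2\exp(-d/(2\rho^8))$. So for $d=\lceil4\rho^8\log N\rceil=\bigO(\rho^{10})$, there is an outcome with no such pair. Let $\pi$ be uniform on these points.

Distinct points have $k(x,y)=ae^{\langle x,y\rangle}\le a(1+2\rho^{-2})$. Therefore $\|\mu_\pi\|^2$ and all entries of $\bz$ are at most $a(1+3\rho^{-2})\le2a$. Also $\langle\mu_\pi,\phi(0)\rangle^2=a$, which gives $\|\mu_\pi\|^2\ge a$ and $\sigma_1^2\le3a/\rho^2$.

On $n\le1/(16a)$ points of $\cX$, Gershgorin's theorem shows that the eigenvalues of $\bK$ are at least $1-2na\ge1/2$. Hence $\bz^\top\bK^{-1}\bz\le8na^2\le a/2$. The best squared error on these points is $\|\mu_\pi\|^2-\bz^\top\bK^{-1}\bz\ge a/2$.

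\paragraph{Part (c).}
Let $h=1/M$ and $c=(1-h^2)/3\in[1/4,1/3]$, and set
\[
\pi=c\,(\delta_{-h}+\delta_0+\delta_h)+h^3\sum_{j=1}^M\delta_{jR}.
\]
As $R\to\infty$, the Gram matrix of $\cX$ tends to a nonsingular block diagonal matrix. One block belongs to $\{-h,0,h\}$, and the other is the identity. There are finitely many selection scores and errors, and each is continuous in the Gram matrix. It is thus enough to prove strict inequalities in the limit.

Both algorithms first select $0$, because $c(1+2e^{-h^2/2})$ exceeds both $c(1+e^{-h^2/2}+e^{-2h^2})$ and $h^3$. Let $\sS$ consist of $0$ and any of the distant points. Direct computation gives
\[
u_\sS(\pm h)=c\,(1-e^{-h^2})^2,\qquad s_\sS(\pm h)^2=1-e^{-h^2}.
\]
Both selection scores at $\pm h$ are then at most $c(1-e^{-h^2})^{3/2}\le h^3/3$. At an unselected distant point, both scores equal $h^3$. So the next $M$ selections are the distant points. Throughout these steps,
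\[
\|u_\sS\|^2=\int u_\sS\,d\pi\ge2c^2(1-e^{-h^2})^2>h^4/16,
\]
where we used $1-e^{-h^2}\ge7h^2/8$. On the other hand, the rule $c(\delta_{-h}+\delta_0+\delta_h)$ has error $h^3\sqrt M=M^{-5/2}$ in the limit. \qed

\end{document}
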